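# Competitive Limits of Online Optimization for Over-the-Air Federated Learning with Energy Harvesting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air federated learning (FL) with energy harvesting (EH) devices can be designed to minimize a sum of aggregation errors in which round $t$ of $T$ has weight $\Delta^{T-t}$. We study how closely an online policy can approach the offline minimum of this sum. Suppose first that local training draws no battery energy, channels and gradient variances are static, and all devices align their signals along a given receive direction. The optimal competitive ratio is then exactly**

$$R_T=\sum_{t=1}^{T}\frac{1}{1+2\Delta^{1/2}+\dots+2\Delta^{(t-1)/2}} .$$

**This equals $1+\frac13+\dots+\frac1{2T-1}$ for $\Delta=1$ and grows linearly in $T$ for $\Delta<1$. A deterministic policy attains it for any number of devices, battery capacity, peak power, and arrival sequence. No randomized policy guarantees less, even under Poisson arrivals of unknown rate. The hard instances have a high signal-to-noise ratio (SNR) and a small initial charge. We then allow arbitrary fading, beamforming, and scheduling. For $K$ devices, peak SNR $\Lambda$, and gradient variances in a fixed range, the worst ratio over all horizons and weights is $\Theta(\ln(K\Lambda))$. If training does draw battery energy, it rises to $\Lambda^{1/2+o(1)}$, for fixed $K$ and a fixed ratio of training energy to peak transmit energy.**

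***Index Terms*—Federated learning, energy harvesting, over-the-air computation, competitive analysis.**

## I. Introduction

Over-the-air computation (AirComp) lets many devices upload their gradients at once, at the price of an aggregation error that depends on their transmit energy. Under the Polyak–Łojasiewicz condition, convergence bounds weight this error more heavily in later rounds [1]–[3]. An EH device must therefore decide how much energy to save without knowing when more will arrive.

Several designs address such decisions. The authors in [2] optimize transmit powers offline, the authors in [4] schedule devices by Lyapunov optimization, and the authors in [5] use a Markov decision process. An *et al.* [1] formulate the joint scheduling and transceiver problem for AirComp with finite EH batteries. They propose a Lyapunov-based policy that needs no knowledge of future channels or arrivals.

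Comparisons with the optimum are better understood for a single link. Fixed-fraction policies are nearly optimal in the long run for independent and identically distributed (i.i.d.) arrivals of known mean [6], [7]. For arbitrary inputs, the optimal competitive ratio is the number of slots for throughput under fading [8], and is two for completion time [9]. Recent work on storage control bounds regret against a class of policies [10]. The closest work in method keeps the online value proportional to the offline value of the input seen so far. This idea comes from one-way trading [11] and is developed as CR-Pursuit in [12], [13]. It also gives harmonic-number ratios for peak shaving with a battery [14]. These works concern a single store, whereas AirComp draws on many batteries together, each overflowing at its own times.

### A. Motivation and Contributions

Proposition 3(b) of [1] compares the online and offline objectives after dividing by $T$ and letting $T\to\infty$. For $\Delta<1$ and bounded per-round costs, both limits are zero under every policy. It thus remains open how the two objectives compare when training stops. Our contributions are as follows.

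- For aligned aggregation without training energy, we find the exact competitive ratio when fading is absent or common to all devices. It does not depend on $K$. The key step shows that no combination of batteries, overflows, and power limits is worse than one energy outage of unknown length.
- For static channels, we show that Poisson arrivals of unknown rate are exactly as hard as adversarial arrivals, in the worst case over the system parameters.
- We show that device-dependent fading adds at most about $\frac14\ln K$ to our bound for aligned aggregation, and that some dependence on $K$ is then necessary.
- For the unrestricted problem of [1], we show that the worst-case ratio is logarithmic in the peak SNR without training energy. With training energy, it is of square-root order up to a logarithmic factor, other parameters being fixed.

All results concern the design objective of [1], which comes from an upper bound on the optimality gap at a fixed learning rate.

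### B. Organization and Notation

Section II gives the model, and Section III the lower bounds. Section IV presents the optimal policy. Section V treats the unrestricted problem, and Section VI concludes. We write $[z]^+=\max\{z,0\}$, and $a(U)=\sum_{i\in U}a_i$ for a sequence $a$ and an index set $U$.

## II. System Model

### A. Over-the-Air Gradient Aggregation

There are $K$ single-antenna devices and an $M$-antenna server. In round $t\in\{1,\dots,T\}$, device $k$ has channel $\boldsymbol h_{k,t}$ and gradient standard deviation $\zeta_{k,t}$. An *action* consists of a scheduled set $\mathcal S_t$, a receive beamformer $\boldsymbol m_t$, and transmit scalars $b_{k,t}$ that vanish outside $\mathcal S_t$. Following (21) and (24) of [1], its cost is

$$C_t=\alpha\Big(1-\frac{|\mathcal S_t|}{K}\Big)^2+\frac{1}{|\mathcal S_t|}\Big(\sum_{k\in\mathcal S_t}|\boldsymbol m_t^{\mathsf H}\boldsymbol h_{k,t}b_{k,t}-\zeta_{k,t}|^2+\sigma^2\|\boldsymbol m_t\|^2\Big). \tag{1}$$

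The *idle* action $\mathcal S_t=\emptyset$ costs $\alpha$. Here $\sigma^2$ is the noise power, and $\alpha=4\kappa/d$ for squared gradient bound $\kappa$ and model dimension $d$.

As in [1], the $\zeta_{k,t}$ are treated as input data. We assume $1\le\zeta_{k,t}^2\le\alpha$. The left inequality fixes the unit, and the right one follows from the gradient bound.

### B. Energy Update Model

The transmit energy is $x_{k,t}=|b_{k,t}|^2\le P^{\max}$. A scheduled device also pays a training energy $E_l\ge0$. Its total spending may not exceed its battery level $E_{k,t}$, which obeys

$$E_{k,t+1}=\min\{E_{\max},\,E_{k,t}-x_{k,t}-E_l\mathbb I\{k\in\mathcal S_t\}+e_{k,t}\}. \tag{2}$$

Here $0<E_{k,1}\le E_{\max}$, and $e_{k,t}\ge0$ is the arrival after charging losses and limits. An instance has *peak SNR* at most $\Lambda\ge1$ if $E_{\max}\|\boldsymbol h_{k,t}\|^2/\sigma^2\le\Lambda$ for all $k,t$.

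### C. Problem Formulation

Let $0<\Delta\le1$, $w_t=\Delta^{T-t}$, and $W=\sum_tw_t$. In [1], $\Delta=1-\gamma\mu$ for learning rate $\gamma$ and Polyak–Łojasiewicz constant $\mu$. Up to a constant factor, problem $\mathscr P_2$ of [1] is

$$\mathscr P:\quad\text{minimize }\sum_{t=1}^Tw_tC_t\quad\text{subject to the energy constraints.}$$

An *online policy* knows the system parameters. In round $t$ it also knows the channels and deviations up to round $t$, and the arrivals up to round $t-1$. It has *competitive ratio* $r$ on a class of instances if $\mathbb E[\mathrm{ALG}]\le r\,\mathrm{OPT}$ on each of them, where ALG is its objective value and OPT is the offline minimum. For a random instance, any lower bound on $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$ is a lower bound on $r$.

The *aligned problem* $\mathscr A$ is the following restriction. We have $E_l=0$, all devices are scheduled, and the unit direction $\boldsymbol u_t$ of $\boldsymbol m_t$ is part of the input, as is automatic for $M=1$. The devices ensure $\boldsymbol m_t^{\mathsf H}\boldsymbol h_{k,t}b_{k,t}=\rho_t\zeta_{k,t}$ for a common $\rho_t$. With energy budgets $x_{k,t}$, (1) becomes

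$$C_t=\frac1{\nu_t+\min_kg_{k,t}x_{k,t}},\qquad g_{k,t}=\frac{K|\boldsymbol u_t^{\mathsf H}\boldsymbol h_{k,t}|^2}{\sigma^2\zeta_{k,t}^2}. \tag{3}$$

Zero forcing ($\rho_t=1$) gives $\nu_t=0$, and the best $\rho_t$ gives $\nu_t=K/\sum_k\zeta_{k,t}^2$. We allow either version. For $K=1$ and $E_l=0$, the second version with a matched direction is $\mathscr P$ itself.

The fading has *range* $H$ if $g_{k,t}=\bar g_k\eta_{k,t}$ with known $\bar g_k>0$ and $\eta_{k,t}\in[1,H]$. It is *common* if $\eta_{k,t}=\eta_t$ for all $k$, and *static* if $H=1$.

## III. Lower Bounds for Online Optimization

For a positive sequence $a=(a_1,\dots,a_n)$, let $A_t=a_1+\dots+a_t$ and $A_0=0$. Define

$$\Gamma(a)=\sum_{t=1}^n\frac{a_t}{A_t+A_{t-1}},\qquad R_T(H)=\max\Big\{\Gamma(a):\frac{w_t}H\le a_t^2\le w_t,\ 1\le t\le T\Big\}. \tag{4}$$

With $N_t=\sum_{j=0}^{t-1}\Delta^{j/2}$, the static value is $R_T=R_T(1)=\sum_{t=1}^T1/(2N_t-1)$.

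**Proposition 1.** *For all $T$, $\Delta$, and $H$,*

$$\Big|R_T-\frac{1-\sqrt\Delta}{1+\sqrt\Delta}\,T-\frac12\ln W\Big|\le\frac32,\qquad R_T\le R_T(H)\le R_T+\frac14\ln H .$$

*Proof.* See Appendix A. □

**Proposition 2.** *Let $E_l=0$. The following hold for all $K$ and $M$, for both $\mathscr A$ and $\mathscr P$, and for every randomized online policy. In each instance, all devices have the same channel and arrivals.*

*a) On common fading of range $H$, the ratio is at least $R_T(H)$. The bound is approached as the SNR, $E_{\max}/E_{k,1}$, and $P^{\max}/E_{k,1}$ grow.*

*b) On static channels, the bound $R_T$ is approached in the same limit when energy blocks of size $E_{\max}$ arrive as a Poisson process of unknown rate. The ratio here is $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$ at the worst rate.*

*c) Let $1\le n<W$ be an integer. There is a random instance of known law, with static channels, peak SNR $\Lambda$, and full initial batteries, on which*

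$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}]}\ge\frac{1-n/W}{1+n/(K\Lambda)}\,R_n. \tag{5}$$

*Proof.* See Appendix B. □

**Remark 1.** *The slope in Proposition 1 is at least $\gamma\mu/4$. Weighting later rounds more heavily thus turns a logarithmic loss into a linear one. Our construction for the linear term needs a wide range of energy levels. A logarithmic loss persists with full batteries. Indeed, $R_n\ge\frac12\ln n$, so taking $N=\min\{W,K\Lambda\}$ and $n=\lceil N/\ln N\rceil$ in (5) gives $(\frac12-o(1))\ln N$.*

## IV. Proposed Online Optimization Algorithm

### A. Problem Transformation

Let $B_{k,1}=E_{k,1}$, and $B_{k,s}=E_{\max}$ for $s>1$. For $E_l=0$, unrolling (2) gives

$$E_{k,t}=\min_{s\le t}\Big\{B_{k,s}+\sum_{i=s}^{t-1}(e_{k,i}-x_{k,i})\Big\}.$$

The constraints of device $k$ are therefore $\sum_{i=s}^tx_{k,i}\le c_k(s,t)$ for all $s\le t$. Here $c_k(s,t)=B_{k,s}+\sum_{i=s}^{t-1}e_{k,i}$ for $s<t$, and $c_k(t,t)=\min\{B_{k,t},P^{\max}\}$.

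Under common fading, it suffices to take $x_{k,t}=x_t/\bar g_k$ for one scalar $x_t$. Put $a_t^2=w_t/\eta_t$, $\xi_t=\nu_t/\eta_t$, and $c(s,t)=\min_k\bar g_kc_k(s,t)$. Problem $\mathscr A$ becomes

$$\underset{x\ge0}{\text{minimize}}\ \sum_t\frac{a_t^2}{\xi_t+x_t}\quad\text{subject to}\quad\sum_{i=s}^tx_i\le c(s,t),\ \ \forall\,s\le t. \tag{6}$$

Each $c(s,t)$ is positive, nondecreasing in $t$, and known in round $t$.

### B. Online Policy

Let $V_t$ be the minimum of (6) restricted to the first $t$ rounds, with $V_0=0$. We apply the pursuit principle of [11], [12].

**Algorithm 1** (parameter $R$). In each round $t$:

1. Compute $V_t$ and $D_t=V_t-V_{t-1}$.
2. Transmit with $x_t=\big[a_t^2/(RD_t)-\xi_t\big]^+$.

Round $t$ contributes at most $RD_t$, so $\mathrm{ALG}\le R\,\mathrm{OPT}$. The difficulty is to show that the batteries can always supply this energy.

### C. Theoretical Performance Analysis

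**Proposition 3.** *If $R\ge R_T(H)$, Algorithm 1 is well defined and feasible for every instance of (6) with $w_t/H\le a_t^2\le w_t$ and $\xi_t\ge0$. Hence the optimal competitive ratio of $\mathscr A$ on common fading of range $H$ is exactly $R_T(H)$, for every $K$.*

*Proof.* See Appendix C. □

For example, the optimal ratio on static channels with $\Delta=1$ and $T=600$ is about $4.18$.

When devices fade separately, we divide each round's cost among them. Each device then runs Algorithm 1 on its own share.

**Proposition 4.** *Consider $\mathscr A$ with arbitrary fading of range $H$.*

*a) For each $\epsilon\in(0,1)$, a deterministic policy has ratio at most $\big(R_T+\frac14\ln(KH/\epsilon)\big)/(1-\epsilon)$.*

*b) For zero forcing with $\Delta=1$, $T=H=n^2$, and $K=n^n$, every randomized policy has ratio at least $n/6$.*

*Proof.* See Appendix D. □

**Remark 2.** *By part a), the optimal ratio is $(1+o(1))R_T$ whenever $R_T\to\infty$ and $\ln(KH)=o(R_T)$. In part b), $n\sim\ln K/\ln\ln K$, while $R_T(H)=O(\ln n)$. The common-fading assumption in Proposition 3 therefore cannot be dropped.*

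## V. Joint Beamforming and Device Scheduling

### A. Without Training Energy

We keep the drift-plus-penalty form of [1], but use an exponential potential, as in online routing [16]. Let $Z=\alpha(1+K\Lambda)$ and $\lambda=4\ln Z$. Let $\bar E_{k,t}=\min\{E_{\max},E_{k,1}+\sum_{i<t}e_{k,i}\}$ be the level that device $k$ would have if it never spent energy. Define

$$\phi_{k,t}(E)=Z^{-3}\exp\big(\lambda(1-E/\bar E_{k,t})\big).$$

**Algorithm 2.** Stay idle while $w_t<1/Z$. In each later round, choose a feasible action that minimizes

$$w_tC_t+\sum_k\big[\phi_{k,t}(E_{k,t}-x_{k,t})-\phi_{k,t}(E_{k,t})\big]. \tag{7}$$

**Proposition 5.** *For $\mathscr P$ with $E_l=0$ and peak SNR at most $\Lambda$, Algorithm 2 has ratio at most $48\ln Z+3$, for all $M$, $T$, $\Delta$, channels, and arrivals. For fixed $\alpha$ and $K\Lambda\to\infty$, the optimal ratio over this class is thus $\Theta(\ln(K\Lambda))$.*

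*Proof.* See Appendix E. □

### B. With Training Energy

Transmit energy can be scaled down at a proportional cost in noise. Training energy must be paid in full, which changes the order of the ratio.

**Proposition 6.** *Let $E_l>0$, and fix $K$, $\alpha$, and $P^{\max}/E_l$. Consider $\mathscr P$ with peak SNR at most $\Lambda\to\infty$.*

*a) Every randomized policy has ratio $\Omega(\sqrt\Lambda)$, even for $T=2$, $\Delta=1$, static channels, and Bernoulli arrivals of known rate.*

*b) A deterministic policy has ratio $O(\sqrt{\Lambda\ln\Lambda})$, uniformly over $M$, $T$, $\Delta$, channels, and arrivals.*

*Proof.* See Appendix F. □

### C. Computation Complexity

In round $t$, Algorithm 1 solves one convex program with $t$ variables and $O(t^2)$ linear constraints. The number of devices enters only through the minima that define $c(s,t)$. Algorithm 2 requires the solution of a non-convex problem in each round, as does the analysis in [1]. We make no running-time claim for the policies of this section. All lower bounds allow unlimited computation.

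## VI. Conclusions

We determined the exact price of causality for aligned over-the-air FL with EH devices, under common fading and without training energy. On static channels, the worst case is a single outage of unknown length, and Poisson arrivals of unknown rate already produce it. For the unrestricted problem, training energy raises the worst-case loss from logarithmic to polynomial in the peak SNR. The exact dependence on $K$ in Proposition 4, the constant in Proposition 5, and the factor $\sqrt{\ln\Lambda}$ in Proposition 6 remain open.

## Appendix

### A. Proof of Proposition 1

For $0<p\le1$, we have $1-\Delta^p\ge p(1-\Delta)$ and $1-\Delta^{pT}\le1-\Delta^T$. Summing the geometric series gives

$$W\le\sum_tw_t^p\le W/p, \tag{8}$$

which is also true for $\Delta=1$. In particular, $W\le N_T\le2W$.

For $t\ge2$, the $t$-th term of $\Gamma(a)$ is $\varphi(\ln(A_t/A_{t-1}))$, where $\varphi(z)=\tanh(z/2)$ is concave on $z\ge0$. Put $\beta=\sqrt\Delta$ and $\epsilon_t=\ln(N_t/N_{t-1})$. For the sequence $a_t^0=\sqrt{w_t}$, the argument of $\varphi$ is $\ln(1/\beta)+\epsilon_t$. The slope of $\varphi$ there is

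$$s_t=\tfrac12\big(1-(2N_t-1)^{-2}\big).$$

The term therefore exceeds $\varphi(\ln(1/\beta))=\frac{1-\beta}{1+\beta}$ by an amount between $s_t\epsilon_t$ and $\epsilon_t/2$. Now $\sum_{t\ge2}\epsilon_t=\ln N_T$, and $\sum_{t\ge2}\epsilon_t(2N_t-1)^{-2}\le\int_1^\infty z^{-3}dz=\frac12$. Hence

$$\tfrac34\le R_T-(T-1)\tfrac{1-\beta}{1+\beta}-\tfrac12\ln N_T\le1,$$

which proves the first claim.

For any $a$ allowed in (4), put $u_t=\ln(A_t/A_t^0)\in[-\frac12\ln H,0]$. The slopes satisfy $0=s_1\le\dots\le s_T\le\frac12$. By concavity,

$$\Gamma(a)-R_T\le\sum_{t\ge2}s_t(u_t-u_{t-1})=\sum_{t\ge2}(s_t-s_{t-1})(u_T-u_{t-1})\le\tfrac14\ln H.$$

Finally, $a^0$ is allowed in (4), so $R_T\le R_T(H)$.

### B. Proof of Proposition 2

Every action satisfies

$$C_t\ge\frac1{1+y},\qquad y=\sigma^{-2}\sum_k\|\boldsymbol h_{k,t}\|^2x_{k,t}. \tag{9}$$

For the idle action, this follows from $\alpha\ge1$. Otherwise, put $z=\sigma\|\boldsymbol m_t\|/\sqrt{|\mathcal S_t|}$. Over $\mathcal S_t$, the root mean square of $\boldsymbol m_t^{\mathsf H}\boldsymbol h_{k,t}b_{k,t}$ is at most $z\sqrt y$, and that of $\zeta_{k,t}$ is at least one. Thus $C_t\ge([1-z\sqrt y]^+)^2+z^2\ge1/(1+y)$.

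*One outage.* Consider $n$ consecutive rounds, renumbered from one, and a sequence $a$ with $\eta_t=w_t/a_t^2\ge1$. All devices start with energy one and have $\zeta_{k,t}=1$. They share a channel with $K\|\boldsymbol h_t\|^2/\sigma^2=\bar g\eta_t$, and $\boldsymbol u_t$ is matched to it. Let $P^{\max}=E_{\max}\ge1$. No energy arrives before the end of a random round $L\le n$, where

$$\Pr(L\ge t)=\pi_t=\Big(\frac{a_1}{A_t+A_{t-1}}\Big)^2.$$

Fix the random seed of a policy. Let $\bar x_t$ be its average spending per device in round $t$ if nothing has arrived yet. Then $\sum_t\bar x_t\le1$. By (9) and the Cauchy–Schwarz inequality, its expected cost in rounds $1,\dots,L$ is at least

$$\sum_t\frac{\pi_ta_t^2}{1+\bar g\bar x_t}\ge\frac{(\sum_t\sqrt{\pi_t}\,a_t)^2}{n+\bar g}=\frac{a_1^2\Gamma(a)^2}{n+\bar g}. \tag{10}$$

An offline schedule can zero-force with energy $a_t/A_L$ in each round $t\le L$. Its expected cost is

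$$\frac{\mathbb E[A_L^2]}{\bar g}=\frac1{\bar g}\sum_t\pi_t(A_t^2-A_{t-1}^2)=\frac{a_1^2\Gamma(a)}{\bar g}. \tag{11}$$

Bound (10) holds for all actions, while (11) uses only zero forcing. Both therefore apply to $\mathscr P$ and to either version of $\mathscr A$.

*Part a).* Take $n=T$ and a maximizer $a$ of (4). Fill all batteries at the end of round $L$. The remaining rounds cost at most $A_T^2/(\bar gE_{\max})$ offline. The ratio is at least

$$\frac{\bar g}{T+\bar g}\cdot\frac{a_1^2\Gamma(a)^2}{a_1^2\Gamma(a)+A_T^2/E_{\max}},$$

which tends to $R_T(H)$ as $\bar g,E_{\max}\to\infty$.

*Part b).* For $a_t=\sqrt{w_t}$, there is a random variable $Y\in(0,1)$ with $\mathbb E[Y^{t-1}]=\sqrt{\pi_t}$. If $\Delta=1$, take the square of a uniform variable, whose moments are $1/(2t-1)$. Otherwise, put $\beta=\sqrt\Delta$ and $q=2\beta/(1+\beta)$. Then

$$\sqrt{\pi_t}=\frac{\beta^{t-1}}{2N_t-1}=\frac{(1-q)\beta^{t-1}}{1-q\beta^{t-1}}=\sum_{j\ge1}(1-q)q^{j-1}\beta^{j(t-1)},$$

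so we take $\Pr(Y=\beta^j)=(1-q)q^{j-1}$.

Draw the Poisson rate as $-\ln(YY')$, where $Y'$ is an independent copy of $Y$. Let $L$ be the first round with an arrival, capped at $T$. Then $\Pr(L\ge t)=\mathbb E[(YY')^{t-1}]=\pi_t$. The bound of part a) holds for this mixture of rates, and hence for the worst rate.

*Part c).* Let $E_{\max}=1$ and $\bar g=K\Lambda$. Divide time into cycles, each ending with a full recharge. A cycle that starts in a round $s\le T-n+1$ is an independent outage as above, with $a=(\sqrt{w_s},\dots,\sqrt{w_{s+n-1}})$ and thus $\Gamma(a)=R_n$. Cycles that start later have length one.

Let $J$ be the cost of the above offline schedule on cycles of the first kind. Applying (10) and (11) conditionally at the start of each such cycle gives

$$\mathbb E[\mathrm{ALG}]\ge\frac{\bar g}{n+\bar g}R_n\mathbb E[J].$$

These cycles cover rounds $1,\dots,T-n+1$, and each round costs at least $w_t/\bar g$. Hence $J\ge(W-n)/\bar g$. The other cycles cost at most $n/\bar g$ offline. Therefore $\mathbb E[\mathrm{OPT}]\le\frac W{W-n}\mathbb E[J]$, which gives (5).

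### C. Proof of Proposition 3

The first lemma shows that the increments $D_i$ account for the scarcity of energy on every subset of an interval. Its proof uses the maximum–minimum exchange familiar from lattice programming [15].

**Lemma 1.** *For all $s\le t$ and $U\subseteq\{s,\dots,t\}$,*

$$D(U)\ge\frac{a(U)^2}{c(s,t)+\xi(U)}.$$

*Proof.* Write $f_j(x)=a_j^2/(\xi_j+x)$, and fix $q\ge0$. Let $V_i(q)$ be the minimum of

$$\sum_{j\le i}f_j(x_j)+q\sum_{j=s}^ix_j$$

over feasible schedules for the first $i$ rounds. This minimum is finite and attained. Put $\delta_i=V_i(q)-V_i$. Then $\delta_{s-1}=0$ and $\delta_t\le q\,c(s,t)$.

We claim that $\delta_i\ge\delta_{i-1}$ for $s\le i\le t$. Let $y$ attain $V_i(q)$. Let $x$ attain $V_{i-1}$, and extend it feasibly by $x_i=0$. For $1\le r\le i+1$, define the tail sums $X_r=\sum_{j=r}^ix_j$ and $Y_r=\sum_{j=r}^iy_j$. Let $x^\vee$ and $x^\wedge$ be the sequences with tail sums $\max\{X_r,Y_r\}$ and $\min\{X_r,Y_r\}$.

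For real numbers, both $\max\{u,v\}-\max\{u',v'\}$ and $\min\{u,v\}-\min\{u',v'\}$ lie between $u-u'$ and $v-v'$. Every interval sum of $x^\vee$ or $x^\wedge$ thus lies between the corresponding sums of $x$ and $y$. So both new sequences are nonnegative and feasible.

In each round $j$, the entries $x_j^\vee$ and $x_j^\wedge$ lie between $x_j$ and $y_j$, and add up to $x_j+y_j$. Convexity gives

$$f_j(x_j^\vee)+f_j(x_j^\wedge)\le f_j(x_j)+f_j(y_j),\qquad j<i.$$

Moreover, $x_i^\vee=y_i$, $x_i^\wedge=0$, and $\sum_{j=s}^{i-1}x_j^\wedge\le Y_s$. Use $x^\vee$ as a candidate for $V_i$, and $x^\wedge$ as a candidate for $V_{i-1}(q)$. This yields $V_i+V_{i-1}(q)\le V_{i-1}+V_i(q)$, which is the claim.

Deleting the last round of $y$ gives

$$V_i(q)-V_{i-1}(q)\ge f_i(y_i)+qy_i\ge2a_i\sqrt q-q\xi_i.$$

The left side equals $D_i+\delta_i-\delta_{i-1}$. The increments of $\delta$ are nonnegative, so their sum over $U$ is at most $\delta_t$. Therefore

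$$D(U)\ge2a(U)\sqrt q-q\big(c(s,t)+\xi(U)\big).$$

Maximizing over $q$ proves the lemma. □

Taking $U=\{t\}$ shows that $D_t>0$, so Algorithm 1 is well defined. The next lemma is a majorization argument.

**Lemma 2.** *Let $c>0$. If $D(U')\ge a(U')^2/c$ for all $U'\subseteq U$, then $\sum_{i\in U}a_i^2/D_i\le c\,R_T(H)$.*

*Proof.* List $U$ in order of nonincreasing $\theta_i=a_i^2/D_i^2$. Index all sequences in this order, and call the reordered sequence $\tilde a$. Put $D_j'=(\tilde A_j^2-\tilde A_{j-1}^2)/c$. By hypothesis, every partial sum of $D-D'$ is nonnegative. Summation by parts gives $\sum_j\theta_j(D_j-D_j')\ge0$. By convexity of $1/z$,

$$\sum_j\frac{\tilde a_j^2}{D_j}\le\sum_j\frac{\tilde a_j^2}{D_j'}-\sum_j\theta_j(D_j-D_j')\le c\,\Gamma(\tilde a).$$

It remains to show that $\Gamma(\tilde a)\le R_T(H)$. Appending the entries outside $U$ can only increase $\Gamma$. Next, consider adjacent entries $p\le q$ that follow a prefix with sum $A$, and put $S=2A+p+q$. The order $(p,q)$ exceeds the order $(q,p)$ in $\Gamma$ by

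$$\frac{2pq}{S^2-q^2}-\frac{2pq}{S^2-p^2}\ge0.$$

So $\Gamma(\tilde a)$ is at most the value of $\Gamma$ at the increasing rearrangement of $(a_1,\dots,a_T)$. Both bounds on $a_t$ in (4) are nondecreasing in $t$, so swapping an adjacent decreasing pair preserves them. The increasing rearrangement is therefore allowed in (4). □

Now fix $s\le t$, and let $U$ be the set of rounds in $\{s,\dots,t\}$ where Algorithm 1 has $x_i>0$. By Lemma 1, the hypothesis of Lemma 2 holds with $c=c(s,t)+\xi(U)$. Hence

$$\sum_{i=s}^tx_i=\frac1R\sum_{i\in U}\frac{a_i^2}{D_i}-\xi(U)\le c(s,t).$$

This proves feasibility. Proposition 2 a) gives the matching lower bound.

### D. Proof of Proposition 4

*Part a).* In round $t$, we choose shares $\theta_{k,t}\ge\epsilon/K$ that add up to one. Device $k$ runs Algorithm 1 in the variable $\bar g_kx_{k,t}$, with its own constraints and with

$$a_t^2=\theta_{k,t}w_t/\eta_{k,t},\qquad\xi_t=\nu_t/\eta_{k,t},\qquad R=R_T(KH/\epsilon).$$

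Proposition 3 gives feasibility for any choice of shares.

Given the past, the increment $D_{k,t}(\theta)$ is finite and concave in the current share $\theta>0$, hence continuous. Put $z_k(\theta)=RD_{k,t}(\theta)/\theta$. The budget chosen by device $k$ satisfies $w_t/(\nu_t+g_{k,t}x_{k,t})\le z_k(\theta_{k,t})$.

Choose the shares to maximize $\sum_k\int_{\epsilon/K}^{\theta_{k,t}}z_k(\theta)\,d\theta$. By first-order optimality, every device whose share exceeds $\epsilon/K$ attains $\max_jz_j(\theta_{j,t})$. Thus

$$(1-\epsilon)w_tC_t\le\sum_k\Big(\theta_{k,t}-\frac\epsilon K\Big)z_k(\theta_{k,t})\le R\sum_kD_{k,t}.$$

The sum $\sum_tD_{k,t}$ is the offline minimum of the problem of device $k$. The joint offline optimum is feasible for each of these problems, and the shares add up to one. Hence $\sum_{k,t}D_{k,t}\le\mathrm{OPT}$. Proposition 1 completes the proof.

*Part b).* Index the devices by strings in $\{1,\dots,n\}^n$. Each has energy one, $P^{\max}=1$, and no arrivals. Draw a uniform string $v$. The rounds are pairs $(i,j)\in\{1,\dots,n\}^2$ in lexicographic order. In round $(i,j)$, devices with prefix $(v_1,\dots,v_{i-1},j)$ have gain one, and all others have gain $H$. Let $y_{ij}=\min_kg_kx_k$ in that round, so that its cost is $1/y_{ij}$.

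For an online policy, $y_{i1},\dots,y_{in}$ are independent of $v_i$. The battery of device $v$ forces $\sum_iy_{iv_i}\le1$, so $\mathbb E[\sum_{i,j}y_{ij}]\le n$. Jensen's inequality gives $\mathbb E[\mathrm{ALG}]\ge T^2/n=n^3$.

Offline, take $y_{iv_i}=1/(3n)$, and $y_{ij}=1/3$ for $j\ne v_i$. A device has gain one in at most $n$ rounds of the first type and at most one of the second. Its rounds with gain $H$ use at most $T/(3H)=1/3$. This schedule is therefore feasible, and it costs at most $6n^2$.

### E. Proof of Proposition 5

Stars denote an optimal offline schedule. By (9), $C_t^*\ge\alpha/Z$. The rounds with $w_t<1/Z$ have total weight at most $W/Z$, so idling in them costs at most OPT. Let $n$ be the number of remaining rounds. All sums over $t$ below are over these rounds.

*Offline spending.* Fix a device and omit its index. Put $\Phi_t=\phi_t(E_t)$, $\Phi_t^+=\phi_t(E_t-x_t)$, and $p_t=\min\{1,e_t/\bar E_{t+1}\}$. We have

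$$1-\frac{E_{t+1}}{\bar E_{t+1}}\le(1-p_t)\Big(1-\frac{E_t-x_t}{\bar E_t}\Big).$$

This is immediate if the battery fills. Otherwise, it follows from $E_{t+1}=E_t-x_t+e_t$ and $(1-p_t)\bar E_{t+1}=\bar E_{t+1}-e_t\le\bar E_t$. By convexity of the exponential,

$$\Phi_{t+1}\le(1-p_t)\Phi_t^++p_tZ^{-3}\le\Phi_t^+. \tag{12}$$

Put $u_t=E_t^*/\bar E_t\in[0,1]$. Then (2) gives $x_t^*/\bar E_t\le u_t-u_{t+1}+p_t$. Multiplying by $\Phi_t^+\ge\Phi_t$ and using (12), we obtain

$$\frac{\Phi_tx_t^*}{\bar E_t}\le\Phi_t(1+u_t)-\Phi_{t+1}(1+u_{t+1})+2(\Phi_t^+-\Phi_t)+Z^{-3}.$$

In the first of the $n$ rounds, nothing has been spent and $\Phi_t=Z^{-3}$. Summing gives

$$\sum_t\frac{\Phi_tx_t^*}{\bar E_t}\le2\sum_t(\Phi_t^+-\Phi_t)+3nZ^{-3}. \tag{13}$$

*A comparison action.* In the offline action of round $t$, divide all energies by $4\lambda$ and multiply the beamformer by $\sqrt{4\lambda}$. The cost is then at most $4\lambda C_t^*$.

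Next, silence each device whose new energy is below $E_{\max}/(K\Lambda)$, keeping it scheduled. This changes the vector of misalignment errors by at most $\sigma\|\boldsymbol m\|$ in norm, where $\boldsymbol m$ is the new beamformer. The cost thus grows by a factor of at most three.

Since $\exp(z)-1\le2z$ on $[0,\frac14]$, the value of (7) at this action is at most

$$12\lambda w_tC_t^*+\frac12\sum_k\frac{\Phi_{k,t}x_{k,t}^*}{\bar E_{k,t}}. \tag{14}$$

If the action is infeasible, some device has $E_{k,t}<\bar E_{k,t}/(4\lambda)$ and $x_{k,t}^*/\bar E_{k,t}\ge4\lambda/(K\Lambda)$. Its term in (14) is then at least $2\lambda\exp(-\frac14)Z/(K\Lambda)\ge\alpha$, which bounds the value of the idle action. In both cases, the minimum of (7) is at most (14).

Sum this bound over $t$ and apply (13). The potential increments cancel, leaving

$$\sum_tw_tC_t\le12\lambda\,\mathrm{OPT}+\tfrac32nKZ^{-3}.$$

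In each of these rounds, $KZ^{-3}\le Z^{-2}\le w_tC_t^*$. Adding the initial idle rounds gives $\mathrm{ALG}\le(48\ln Z+\frac52)\mathrm{OPT}$. The lower bound follows from Remark 1 with $\Delta=1$ and $T\ge K\Lambda$.

### F. Proof of Proposition 6

*Part a).* Let $E_l=1$, $E_{\max}=3$, and $\epsilon=\Lambda^{-1/2}$. All devices have $\zeta_{k,t}=1$, initial energy $2+2\epsilon$, and the same channel, with $\|\boldsymbol h\|^2/\sigma^2=\Lambda/3$. After round one, all batteries are filled with probability $1-\epsilon$, and otherwise nothing arrives.

An offline schedule transmits in both rounds, with energy $\min\{1,P^{\max}\}$ in the first case and $\epsilon$ in the second. Thus $\mathbb E[\mathrm{OPT}]=O(1/\Lambda)$.

Suppose that an online policy lets some device transmit with energy above $2\epsilon$ in round one. With probability $\epsilon$, that device cannot train in round two, which costs at least $1/K^2$. If no device does so, (9) gives $C_1\ge1/(1+K\epsilon\Lambda)$. In both cases, the expected cost is $\Omega(\Lambda^{-1/2})$.

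*Part b).* We use Ball's complex plank theorem [17] in the following form. For any $\boldsymbol h_1,\dots,\boldsymbol h_K\in\mathbb C^M$, some unit vector $\boldsymbol u$ satisfies $|\boldsymbol u^{\mathsf H}\boldsymbol h_k|^2\ge\|\boldsymbol h_k\|^2/K$ for all $k$.

Fix $0<\theta\le1/3$. The policy is idle when $w_t\le\theta$. Call the other rounds *heavy*. In a heavy round, let $r_k$ be the least energy, possibly infinite, with

$$\frac{w_t\zeta_{k,t}^2}{1+\|\boldsymbol h_{k,t}\|^2r_k/\sigma^2}\le\frac\theta2. \tag{15}$$

This forces $\|\boldsymbol h_{k,t}\|^2r_k/\sigma^2>1$. If every device has $r_k\le P^{\max}$ and $E_l+r_k\le E_{k,t}$, the policy zero-forces along $\boldsymbol u$ with budgets $r_k$. By (3) and (15), its weighted cost is at most $\theta$. Otherwise it is idle, and we call the round a *miss*.

Put $p=1/\ln(1/\theta)$, so that $\min\{w_t,\theta\}\le\theta^{1-p}w_t^p\le3\theta w_t^p$. By (8) and (9), the rounds that are not misses cost at most

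$$\alpha\sum_t\min\{w_t,\theta\}\le3\alpha\theta\ln(1/\theta)\,(1+K\Lambda)\,\mathrm{OPT}.$$

Call a round *costly* if $w_tC_t^*>\theta/(2K^2)$. There are at most $2K^2\mathrm{OPT}/\theta$ costly rounds. In a heavy round that is not costly, the offline schedule includes every device, because omitting one costs at least $w_t/K^2$. Keeping only the noise term and the term of device $k$ in (1) gives

$$C_t^*\ge\frac{\zeta_{k,t}^2}{K(1+\|\boldsymbol h_{k,t}\|^2x_{k,t}^*/\sigma^2)}.$$

Hence $x_{k,t}^*\ge r_k$ for every $k$ in such a round.

To count the misses, consider

$$G_t=\sum_k\Big\lceil[E_{k,t}^*-E_{k,t}]^+/E_l\Big\rceil,\qquad G_1=0.$$

Arrivals do not increase $G$. Spending can increase it only in a costly round, and then by at most $K\lceil1+P^{\max}/E_l\rceil$. In a miss that is not costly, some device has $E_{k,t}<E_l+r_k\le E_{k,t}^*$. That device spends at least $E_l$ offline and nothing online, so $G$ falls by at least one.

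The number of misses is therefore at most $1+K\lceil1+P^{\max}/E_l\rceil$ times the number of costly rounds. Each miss costs at most $\alpha$. The ratio is thus $O(\Lambda\theta\ln(1/\theta)+1/\theta)$, and $\theta=(\Lambda\ln\Lambda)^{-1/2}$ completes the proof.
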